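\documentclass[aps,amsmath,amssymb,floatfix,nofootinbib]{revtex4}

\usepackage{latexsym}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Res}{\mathop{\rm Res}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{$k$ workers in a circular warehouse at finite walking speed -- An exact solution.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $k$ workers who travel without passing around a loop of $n$ bins. A worker stops at each bin with probability $s$ for a pick of unit duration, and needs a fixed time $w$ to walk to the next bin. Skufca solved the case $w=0$ of infinite speed. At finite speed, closed forms have been available for two workers at special speeds. For all $2\le k<n$, $0<s<1$ and real $w\ge0$, we find the stationary density, the fraction of time that a worker is blocked, and the long-run cumulant generating function of the travel time near the origin. The solution is governed by the number $w(n-k)$. When it is an integer, the stationary density is a product over the workers. Otherwise its fractional part circulates as a single defect, the density acquires a lattice path count, and the mean travel time interpolates linearly between its values at the neighboring integers. We deduce that for every $w>0$ the blocked fraction is a unimodal function of $s$, with its maximum below $s=1/2$.
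\end{abstract}

\maketitle

\section{Introduction}

Workers who share a narrow aisle lose time to one another. When one of them stops at a bin, those who come up behind must wait, and the loss depends on how fast they walk as well as on how often they stop. Skufca \cite{Skufca} computed this loss for any number of workers on a closed loop, under the idealization that walking takes no time. He closed by asking for the stationary density when the speed is limited. We give the solution at every speed for the model in which each step between bins takes a fixed time.

{\bf Problem Statement.} Let $2\le k<n$, $0<s<1$, $q=1-s$ and $w\ge0$. There are $k$ workers, all moving in one direction around a loop of $n$ bins, under three rules:
\begin{enumerate}
\item The walk from a bin to the next one takes time $w$.
\item At each bin the worker makes an independent Bernoulli trial. A success, which has probability $s$, is a pick and takes one unit of time. A failure takes no time.
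\item The worker then leaves for the next bin as soon as the worker ahead has left that bin. Until then he is {\it blocked}.
\end{enumerate}
We ask for {\it the stationary density, the long-run fraction $B$ of the time that a worker is blocked, and the fluctuations of a worker's progress.}

This is the finite-speed model of Gue, Meller and Skufca \cite{GMS}, and $w=0$ is the model of \cite{Skufca}. The last paragraph of \cite{Skufca} phrases the speed limit differently, by keeping the workers in lock step and allowing at most $f$ failures per step. Taking $w=1/f$ also limits a worker to $f$ bins per unit time, but the two processes are not the same, and we make no claim about the lock-step one.

For finite speed, the closed forms that we know of all concern two workers. The case $k=2$, $w=1$ is solved in \cite{GMS}, where larger crews are studied by simulation. Hong \cite{Hong} treated $k=2$ and $w=1/f$ for integers $f$ dividing $n-2$. Variants with several picks per bin have been analyzed at the speeds $w=0$ and $w=1$ \cite{Parikh,HJP}, and larger systems have been approximated by queueing networks \cite{Furmans}.

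{\bf Results.} Throughout, we write
\be
L=n-k,\qquad wL=h+\theta\quad (h\mbox{ an integer},\ 0\le\theta<1),\qquad N=L+h.
\ee
Let $Z(k,L,h)$ and $Y(k,L,h)$ be the coefficients of $z^{k-1}$ and of $z^k$, respectively, in
\be
\label{epoly}
(1+sz)^L(1+z)^{h+k-1},\qquad\mbox{and put}\qquad \mu(k,L,h)=\frac{k\,Y(k,L,h)}{L\,Z(k,L,h)}.
\ee
We prove (Theorem \ref{tmean}) that a worker's long-run time per bin $\mu$ and blocked fraction $B$ are
\be
\label{emain}
\mu=(1-\theta)\,\mu(k,L,h)+\theta\,\mu(k,L,h+1),\qquad B=1-\frac{w+s}{\mu}.
\ee
The solved cases of \cite{Skufca,GMS,Hong} all have $\theta=0$. Theorem \ref{tdensity} gives the stationary density, and Theorem \ref{tfluct} gives the cumulant generating function near the origin and the asymptotic variance. All three theorems hold for every parameter choice in the problem statement. The same rules describe $k$ jobs on a closed loop of $n$ machines with no buffers and blocking after service. After a change of time unit, \eqref{emain} therefore gives the throughput $k/(n\mu)$ of any such loop whose processing times are i.i.d.\ and take two values.

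We describe the system by ``loads'' carried on closed paths in the plane of workers and bins. In these variables $w$ disappears from the transition rule and only fixes the total load. The transition rule is that of Bernoulli queues in series and of Sepp\"al\"ainen's percolation model \cite{Sepp}, and its preservation of product weights is a known form of Burke's theorem \cite{KOR,Martin}. The fractional part $\theta$ behaves as a second-class particle. To handle it we adapt the matrix product of Derrida, Janowsky, Lebowitz and Speer \cite{DJLS} and its two-line interpretation \cite{Angel,FM}; see \cite{CGS} for related periodic constructions. The fluctuations come from a determinantal martingale. It is a version of the Bethe ansatz used for the continuous-time exclusion process by Derrida and Lebowitz \cite{DL} and, with a defect, by Derrida and Evans \cite{DE}, and we sum over roots as they do.

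States and loads are defined in \S\ref{sstates}, and their transitions are found in \S\ref{strans}. We obtain the stationary density in \S\ref{sdens}, the blocked fraction and its consequences in \S\ref{sblock}, and the fluctuations in \S\ref{sfluct}.

\section{Describing and Counting the States. \label{sstates}}

Unroll the loop onto the integers. Worker $i+1$ is directly ahead of worker $i$, and worker $i+k$ is a copy of worker $i$ displaced by $n$ bins. Let $T(i,y)$ be the time at which worker $i$ leaves bin $y+i$, and let $\xi(i,y)\in\{0,1\}$ be his trial at that bin. Both are unchanged by the shift $(i,y)\mapsto(i+k,y+L)$, so they are functions on a cylinder. The three rules say that
\be
\label{erec}
T(i,y+1)=\max\{\,T(i,y)+w+\xi(i,y+1),\ T(i+1,y+1)\,\}.
\ee

{\bf The state at a given time.} At time $\tau$, let $y_i$ be the largest $y$ with $T(i,y)\le\tau$, and put
\[
g_i=y_{i+1}-y_i,\qquad \alpha_i=\tau-T(i,y_i),\qquad \xi_i=\xi(i,y_i+1).
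\]
Assign each worker to the bin where he stands or toward which he walks. Then $g_i$ counts the empty bins ahead of worker $i$, $\alpha_i$ is the time since his last departure, and $\xi_i$ is his current trial. The $g_i$ are nonnegative integers with sum $L$.

If $g_i>0$, then $T(i+1,y_i+1)\le\tau$, so the condition $T(i,y_i+1)>\tau$ means $\alpha_i<w+\xi_i$. If $g_i=0$, that condition follows from the same condition on worker $i+1$, and $T(i,y_i)\ge T(i+1,y_i)$ gives $\alpha_i\le\alpha_{i+1}$. A {\it state} is therefore a triple $X=(g,\alpha,\xi)$ such that
\be
\label{estate}
0\le\alpha_i<w+\xi_i\quad\mbox{if }g_i>0,\qquad\qquad 0\le\alpha_i\le\alpha_{i+1}\quad\mbox{if }g_i=0.
\ee
Worker $i$ is walking if $\alpha_i<w$. Otherwise he is picking if $\xi_i=1$ and blocked if $\xi_i=0$. The future is determined by the state and by trials not yet used, so $X(\tau)$ is a Markov process. We will use the differences
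\be
\label{em}
m_i=\alpha_{i+1}-\alpha_i+wg_i,\qquad \sum_{i=1}^k m_i=h+\theta.
\ee
By \eqref{estate}, every $\alpha_i$ is less than $w+1$. Hence $m_i>-1$ for all $i$, and $m_i\ge0$ when $g_i=0$.

{\bf Cuts and loads.} We place {\it loads} on the edges of the cylinder as follows:
\[
\begin{array}{lll}
\mbox{$V$-edge from $(i,y)$ to $(i+1,y)$:}&\quad& T(i,y)-T(i+1,y),\\
\mbox{$H$-edge from $(i,y)$ to $(i,y+1)$:}&& T(i,y)+w+1-T(i,y+1).
\end{array}
\]
Any integers $y_1\le\cdots\le y_k\le y_{k+1}=y_1+L$ define a {\it cut}, which is a closed path around the cylinder made of $k$ {\it blocks}. Block $i$ consists of the $V$-edge from $(i,y_i)$ to $(i+1,y_i)$, called the $V$-edge of worker $i$, followed by the $g_i=y_{i+1}-y_i$ $H$-edges leading to $(i+1,y_{i+1})$. The loads telescope:
\be
\label{eblock}
\mbox{load of block }i=m_i+g_i,\qquad \mbox{load of the cut}=(w+1)L=N+\theta.
\ee

A {\it loading} of a cut assigns a nonnegative load to each $V$-edge and a load in $[0,1]$ to each $H$-edge. Every initial state is represented by a loading. Indeed, set $T(i,y_i)=-\alpha_i$ and give the $H$-edges load $0$, so that the $V$-edges carry $m_i+g_i\ge0$. The earlier departure times introduced in this way are negative and do not affect the future.

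{\bf A weighted count.} Give an integer loading $\eta$ the weight $W(\eta)=s^jq^{L-j}$, where $j$ is the number of its $H$-edges with load $0$. If the total load is $N$, the $k$ $V$-edges share a load of $h+j$. Let $J$ be a binomial $(L,s)$ variable. Since $\E(1+z)^J=(1+sz)^L$, the integer loadings with total $N$ have total weight
\be
\label{ecount}
\E\binom{J+h+k-1}{k-1}=Z(k,L,h).
\ee
We abbreviate this to $Z_h$.

\section{Transitions \label{strans}}

A cut with $g_i>0$ can be advanced by increasing $y_i$ by one. We call this a {\it flip} of worker $i$. It replaces the first two edges $VH$ of block $i$ by a pair $HV$ with the same endpoints. The pair carries the load $c=T(i,y_i)+w+1-T(i+1,y_i+1)$, and \eqref{erec} becomes
\be
\label{eflip}
\mbox{new $H$-load}=\min(c,\,1-\xi_i),\qquad \mbox{new $V$-load}=c-\min(c,\,1-\xi_i).
\ee
Thus flips take loadings to loadings, and {\it the rule does not involve $w$.} In particular, $w\le T(i,y+1)-T(i,y)\le w+1$ always.

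Every cut $y'$ with $y'_i\ge y_i$ for all $i$ can be reached by flips. For if $y_i<y_i'$ and $g_i=0$, then also $y_{i+1}<y'_{i+1}$, so some worker who has yet to advance can be flipped. The loading of a fixed cut depends only on the trials $\xi(i,y)$ with $y\le y_i$, so it is independent of $\xi_1,\ldots,\xi_k$.

Call a loading {\it regular} if at most one of its loads is not an integer, and call the edge with such a load the {\it defect}.

\begin{lemma}\label{lround}
Flips preserve regularity. On regular loadings, they commute with rounding all loads down and with rounding all loads up.
\end{lemma}

\noindent{\bf Proof of lemma.} At most one of the two loads in \eqref{eflip} is fractional, and neither is when $c$ is an integer. In a regular loading, rounding the two old loads rounds their sum $c$. Since $1-\xi_i$ is an integer, rounding $c$ rounds both new loads. $\Box$

\vspace{.1in}
Now fix the gaps $g$, and let $\eta_y$ be the loading of the cut with these gaps and with $y_1=y$. One flip of each worker takes $\eta_y$ to $\eta_{y+1}$, using a fresh vector $\xi^{(y)}$ of $k$ trials. So $\eta_y$ is a Markov chain.

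\begin{lemma}\label{lforget}
For each value of the total load, this chain has a unique invariant law. From any initial loading, the averages over $y$ of a bounded measurable function of $(\eta_y,\xi^{(y)})$ converge almost surely to its stationary mean.
\end{lemma}

\noindent{\bf Proof of lemma.} Let the integer $M$ bound the total load. Suppose that worker $1$ succeeds and all others fail during $k(L+M)$ consecutive steps. By \eqref{eflip}, worker $1$ produces only empty $H$-edges. After at most $L$ steps, the worker behind him receives only empty $H$-edges. That worker's $V$-edge is then emptied within $M$ flips, after which he too produces only empty $H$-edges. Continuing around the loop, we find that the whole load ends on the $V$-edge of worker $1$, whatever the initial loading.

This pattern of trials occurs infinitely often almost surely. Two copies of the chain driven by the same trials therefore eventually agree. With a two-sided sequence of trials, starting from the last completed occurrence of the pattern defines a stationary copy. That copy is a shift-equivariant function of an i.i.d.\ sequence, so the ergodic theorem applies to it. $\Box$

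\vspace{.1in}
On the cut $y_1=\cdots=y_k=y$, the $V$-loads add up to $T(1,y)-T(1,y-L)$. Averaging over $y$, we see that almost surely
\be
\label{emu}
\mu:=\lim_{y\to\infty}\frac{T(1,y)}{y}=\frac1L\times(\mbox{stationary mean of the total $V$-load on this cut}).
\ee
By \eqref{erec}, $\mu\ge w+s>0$.

\section{Stationary Distribution \label{sdens}}

Call a state {\it regular} if at most one $m_i$ is not an integer. By \eqref{em}, a regular state has no such index when $\theta=0$, and it has exactly one, which we call $j$, when $\theta>0$. A regular state is specified by the discrete data $(g,m,\xi)$ and the real number $\alpha_1$. Densities are taken with respect to counting measure on the former and length on the latter.

For $\theta>0$, take independent random variables $d_i=\lfloor m_i\rfloor+\mbox{Binomial}(g_i,s)$, with indices read modulo $k$, and define
\be
\label{eK}
K(X)=\E\,\#\left\{(v_1,\ldots,v_{k-1})\in{\mathbb Z}^{k-1}:\ 0\le v_l\le v_{l-1}+d_{j+1-l}\ \mbox{ for }1\le l\le k-1\right\},\qquad v_0=0.
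\ee

\begin{theorem}\label{tdensity}
For $2\le k<n$, $0<s<1$ and $w\ge0$, the process $X(\tau)$ has a unique stationary law. Time averages of bounded measurable functions converge almost surely to their means under this law, from every initial state. The law is carried by the regular states, where its density is
\be
\label{enu}
\nu(X)=\frac{1}{\mu Z_h}\prod_{i=1}^k s^{\xi_i}q^{1-\xi_i}\times
\begin{cases}1,&\theta=0,\\ K(X)/Z_{h+1},&\theta>0.\end{cases}
\ee
\end{theorem}

When $\theta=0$, we may sum over the trials of the walking workers. The weight of a state is then $s$ for each picking worker, $q$ for each blocked worker, and $1$ for each walking worker. At $w=0$ nobody is walking and all the $\alpha_i$ agree, and we recover the weight $(q/s)^b$ found in \cite{Skufca} for a state with $b$ blockages.

{\bf Outline of the proof.} The argument has three steps:
\begin{enumerate}
\item We find a law $\pi$ on the loadings of each cut that is preserved by every flip.
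\item We compute the law of the block loads under $\pi$.
\item We convert averages over cuts into averages over time.
\end{enumerate}

{\bf Weights for the loadings.} For $\theta=0$ we use the weight $W$ on integer loadings. For $\theta>0$ we use operators on polynomials $p(x)$:
\[
Dp=xp,\qquad Up=\frac{p-p(0)}{x},\qquad Pp=p(0),\qquad F=s+qU,\qquad G=1+U+U^2+\cdots.
\]
The last sum is finite on each polynomial. We have $UD=1$, $DU=1-P$ and $UP=PD=0$, from which
\be
\label{ealg}
FD=q+sD,\qquad GF=FG=G-q,\qquad GFD=G+sD,\qquad FP=sP,\qquad GP=P.
\ee
To each edge we attach an operator, indexed by its load, with $c$ a nonnegative integer:
\be
H_0=sF,\qquad H_1=qFD,\qquad H_\theta=sqP,\qquad V_c=D^cG,\qquad V_{c+\theta}=D^cPG.
\ee
The weight of a regular loading is the trace of the product of these operators, taken in order along the cut. The product contains one factor $P$ and so has rank at most one. Its trace is therefore well defined and independent of the starting edge, and it is nonnegative.

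\begin{lemma}\label{linv}
[Item (1)] On every cut, the total weight is $Z_h$ if $\theta=0$, and $Z_hZ_{h+1}$ if $\theta>0$. Let $\pi$ be the normalized weight. A flip carries $\pi$ on the old cut to $\pi$ on the new cut.
\end{lemma}

\noindent{\bf Proof of lemma.} For the invariance, fix all loads outside the flipped pair, and fix the total load of the pair. We must check that the sum of the old weights is divided among the outcomes in the proportions that \eqref{eflip} prescribes.

Let $\theta=0$. An empty pair has weight $s$ before and after the flip. For a total $c\ge1$, the old weights sum to $s+q=1$. The new $H$-load is $1$ with probability $q$ and $0$ with probability $s$, and these are the new weights.

Let $\theta>0$. An empty pair gives $V_0H_0=H_0V_0$. For an integer total $c\ge1$, \eqref{ealg} gives
\[
V_cH_0+V_{c-1}H_1=sD^c(G-q)+qD^{c-1}(G+sD)=(q+sD)D^{c-1}G,
\]
and $H_1V_{c-1}$ and $H_0V_c$ are $q$ and $s$ times this operator. For the total $\theta$,
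\[
V_\theta H_0+V_0H_\theta=sP(G-q)+sqP=sPG,
\]
and $H_\theta V_0$ and $H_0V_\theta$ are $q$ and $s$ times this operator. For a total $c+\theta$ with $c\ge1$,
\[
V_{c+\theta}H_0+V_{c-1+\theta}H_1+V_cH_\theta=sD^cP(G-q)+qD^{c-1}PG+sqD^cP=(q+sD)D^{c-1}PG.
\]
Here $H_1V_{c-1+\theta}$ and $H_0V_{c+\theta}$ are $q$ and $s$ times this operator, while the impossible outcome has $H_\theta V_c=0$. This proves the invariance.

The total weight for $\theta=0$ is \eqref{ecount}. For $\theta>0$, fix the integer parts $\eta$ of the loads and sum over the position of the defect. Expand each $F$ and $G$ in powers of $U$, and regard $P$ as a marked letter $U$. The numbers of letters $U$ on the edges form a second integer loading $\zeta$, and the resulting cyclic word has coefficient $W(\eta)W(\zeta)$. Its trace is $1$ if the unmarked letters, read from the mark, cancel completely under $UD=1$, and is $0$ otherwise. So $\zeta$ must have total $N+1$.

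By the cycle lemma \cite{DM}, a cyclic word with $N+1$ letters $U$ and $N$ letters $D$ has exactly one $U$ from which the rest cancels in this way. Since $N\ge1$, that letter is preceded by a $D$ and followed by a $U$. It is thus either the first $U$ on a $V$-edge or lies on an $H$-edge where $\eta=0$, and these are the places where $P$ may stand. Each pair $(\eta,\zeta)$ is counted once, which gives $Z_hZ_{h+1}$. $\Box$

\begin{lemma}\label{lblock}
[Item (2)] Let $X$ be a regular state. On a cut with gaps $g$, the $\pi$-probability that block $i$ has load $m_i+g_i$ for every $i$ is $1/Z_h$ if $\theta=0$, and $K(X)/(Z_hZ_{h+1})$ if $\theta>0$.
\end{lemma}

\noindent{\bf Proof of lemma.} Since $m_i>-1$, each integer $m_i$ is nonnegative, and a fractional one has $\lfloor m_j\rfloor\ge-1$. If $\theta=0$, every choice of the $H$-loads in block $i$ leaves a nonnegative $V$-load. The block then has total weight $(s+q)^{g_i}=1$.

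Let $\theta>0$. For integers $g\ge 0$ and $m$, let $\Omega(g,m)$ be the sum of the operator products over the integer loadings of a block $VH^g$ with load $g+m$. Let $\Omega^*(g,m)$ be the corresponding sum over regular loadings with load $g+m+\theta$. We claim that
\be
\label{eomega}
\Omega(g,m)=D^m(q+sD)^gG\quad(m\ge0),\qquad \Omega^*(g,m)=UD^{m+1}(q+sD)^gPG\quad(m\ge-1).
\ee
The identities in the proof of Lemma \ref{linv} show that the sums are unchanged if the block is reordered as $H^gV$. The claim holds for $g=0$. For $g\ge1$, we use induction and separate the first edge:
\[
\Omega(g,m)=H_0\Omega(g-1,m+1)+H_1\Omega(g-1,m)=FD\,D^m(q+sD)^{g-1}G.
\]
Similarly, with $Q=D^{m+1}(q+sD)^{g-1}$,
\begin{align*}
\Omega^*(g,m)&=H_0\Omega^*(g-1,m+1)+H_1\Omega^*(g-1,m)+H_\theta\Omega(g-1,m+1)\\
&=sFQPG+qF(1-P)QPG+sqPQG=FQPG,
\end{align*}
because $FP=sP$ and $PQP=PQ$. Since $FD=q+sD$ and $F=U(q+sD)$, this proves \eqref{eomega}.

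Block $i\ne j$ therefore contributes $\E[D^{d_i}]G$, and block $j$ contributes $\E[D^{d_j};\,d_j\ge0]PG$. The constant term of $Gp$ is $p(1)$. So the trace of the product is the expected value at $x=1$ of
\[
D^{d_{j+1}}G\cdots D^{d_{j-1}}G\,x^{d_j},
\]
read as $0$ when $d_j=-1$. There are $k-1$ factors $G$, and each replaces $x^e$ by $\sum_{0\le v\le e}x^v$. The result is \eqref{eK}. $\Box$

\vspace{.1in}
\noindent{\bf Proof of Theorem \ref{tdensity}.} Let $\psi$ be a bounded measurable function of the state. Consider the integral of $\psi(X(\tau))$ over those times at which the vector of last departures is a given cut. The block loads of the cut determine $m$, and then $\alpha_1=\tau-T(1,y_1)$ determines all the $\alpha_i$ through \eqref{em}. The times in question are exactly those at which \eqref{estate} holds. The integral is therefore
\[
\int\psi(g,\alpha,\xi)\,{\bf 1}\{\mbox{\eqref{estate} holds}\}\,d\alpha_1,
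\]
which is a bounded function of the loading and of the next trials $\xi$.

Sum this over the finitely many $g$ and over $y_1\le y$, and divide by the elapsed time, which is $\mu y+o(y)$. By Lemmas \ref{lforget} and \ref{linv}, the limit is $1/\mu$ times the sum over $g$ of the mean under $\pi$, with $\xi$ independent of the loading. By Lemma \ref{lblock}, this is $\int\psi\,d\nu$.

Thus time averages converge to $\int\psi\,d\nu$ from every state, and so do their expectations. Applying this to the function $X\mapsto\E_X\psi(X(\tau))$ shows that $\nu$ is stationary. Integrating it against any stationary law shows that this law equals $\nu$. $\Box$

\vspace{.1in}
\noindent{\bf Example.} For $k=2$, \eqref{eK} is $K=\lfloor m_j\rfloor+1+sg_j$. Take $n=3$ and $0<w<1$, so that $h=0$ and $\theta=w$. When $g=(1,0)$, the possible values of $m$ are $(w,0)$, $(w-1,1)$ and $(0,w)$. They have $K=1+s$, $s$ and $1$, and their ranges of $\alpha_1$ have mean lengths $w+s$, $sw$ and $s$. The case $g=(0,1)$ is symmetric. The total is $2\left[2s+s^2+w(1+s+s^2)\right]$, which is the value of $\mu Z_0Z_1$ given by \eqref{emain}.

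\section{The Fraction of Time Blocked. \label{sblock}}

\begin{theorem}\label{tmean}
For $2\le k<n$, $0<s<1$ and $w\ge0$, and from every initial state, each worker's long-run time per bin and blocked fraction are almost surely given by \eqref{emain}.
\end{theorem}

\noindent{\bf Proof.} Let $\theta=0$. By Lemma \ref{linv} and the count leading to \eqref{ecount}, the mean total $V$-load is
\be
\label{eV}
\frac1{Z_h}\,\E\left[(J+h)\binom{J+h+k-1}{k-1}\right]=\frac{k}{Z_h}\,\E\binom{J+h+k-1}{k}=\frac{k\,Y(k,L,h)}{Z(k,L,h)}.
\ee
So \eqref{emu} gives $\mu=\mu(k,L,h)$.

Let $\theta>0$. A regular loading satisfies $\eta=(1-\theta)\lfloor\eta\rfloor+\theta\lceil\eta\rceil$. If $\eta$ has law $\pi$, then Lemma \ref{lround} shows that the laws of $\lfloor\eta\rfloor$ and $\lceil\eta\rceil$ are invariant. By Lemma \ref{lforget}, they are the laws $\pi$ for the totals $N$ and $N+1$. Taking means gives the formula for $\mu$.

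Of the time $\mu$ per bin, a worker spends $w$ walking and, in the long run, $s$ picking. He is blocked for the remainder. $\Box$

\vspace{.1in}
\noindent{\bf Example.} For two workers, at any speed,
\[
\mu=w+s+sq\left(\frac{1-\theta}{Ls+h+1}+\frac{\theta}{Ls+h+2}\right).
\]
At $w=1$ this gives $B=sq/[(n-1)(1+s)^2-2s^2]$, the formula of \cite{GMS}. For three workers, take $n=9$ and $s=1/4$. At $w=0$ we get $\mu=59/158$ and $B=39/118\approx0.331$, in agreement with \cite{Skufca}. At $w=1/4$ we have $wL=3/2$, so $\mu=\frac12\left(\frac{23}{45}+\frac{91}{138}\right)$ and $B\approx0.146$.
\vspace{.1in}

{\bf The worst pick density.} The two-worker formula and the simulations of \cite{GMS} indicate that congestion first rises and then falls as picks become more frequent. This holds for every crew size and every finite speed.

\begin{corollary}
Fix $2\le k<n$ and $w>0$. There is an $s^*\in(0,1/2)$ such that $B$ is strictly increasing in $s$ on $(0,s^*)$ and strictly decreasing on $(s^*,1)$.
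\end{corollary}

\noindent{\bf Proof.} As a polynomial in $s$,
\[
Z_h(s)=\sum_j\binom Lj\binom{h+k-1}{k-1-j}s^j
\]
is nonconstant and positive for $s\ge0$. By Leibniz's rule,
\[
\frac1{(k-1)!}\frac{d^{k-1}}{dx^{k-1}}\left[x^L(x+1)^{h+k-1}\right]=x^L(x+1)^h\,Z_h(1+1/x).
\]
The left side has only real zeros, by Rolle's theorem. Hence the zeros of $Z_h$ are real and negative.

Differentiating \eqref{ecount} and comparing with \eqref{eV} gives $L\mu(k,L,h)=h+Ls+sqZ_h'/Z_h$. The delay $\delta(s)=\mu-w-s$ is therefore a positive combination of functions
\[
\frac{s(1-s)}{s+\rho}=1+\rho-s-\frac{\rho(1+\rho)}{s+\rho},\qquad \rho>0,
\]
and so $\delta''<0$. Now $B/(1-B)=\delta/(w+s)$, whose derivative has the sign of $(w+s)\delta'-\delta$. This expression has derivative $(w+s)\delta''<0$. It is positive at $s=0$, and it is negative at $s=1/2$ because $\delta'(1/2)<0$. $\Box$

\vspace{.1in}
{\bf Large warehouses.} At a fixed density of workers, \eqref{emain} reduces to a quadratic equation.

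\begin{corollary}
Fix $s$ and $w$, and let $k,L\to\infty$ with $k/L\to\kappa\in(0,\infty)$. Then $\mu$ tends to the positive root of
\[
(\mu-w-s)(\mu+s\kappa)=sq\kappa.
\]
\end{corollary}

\noindent{\bf Proof.} For $z>0$, the terms of the polynomial \eqref{epoly} are proportional to the law of a sum of independent Bernoulli variables. Its mean, divided by $L$, tends to $sz/(1+sz)+(w+\kappa)z/(1+z)$. This limit increases with $z$ and equals $\kappa$ at a single point $z^*$. Such a law is unimodal, with its mode within $1$ of its mean \cite{Darroch}. So eventually $zY\ge Z$ if $z>z^*$, and $zY\le Z$ if $z<z^*$. Hence $Z/Y\to z^*$, both for $h$ and for $h+1$, and $\mu\to\kappa/z^*$. Eliminating $z^*$ gives the equation. $\Box$

\vspace{.1in}
{\bf Other pick times.} Suppose that the $\xi(i,y)$ in \eqref{erec} are i.i.d.\ with mean $s$ and any law on $[0,1]$. Then $T(1,y)$ is a maximum of affine functions of the $\xi$'s, and so is convex in them. Replace each $\xi$ by a Bernoulli variable with conditional mean $\xi$. Jensen's inequality gives $\limsup\E T(1,y)/y\le\mu$. Thus \eqref{emain} is the exact worst case among all such laws.

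{\bf Unequal workers.} Suppose that worker $i$ picks with his own probability $s_i\in(0,1)$, and let $a_i=s_i/(1-s_i)$. Give an integer loading the weight $\prod_i a_i^{c_i}$, where $c_i$ is the $V$-load of worker $i$. A flip preserves this weight, because $a_i^{c-1}/(a_i^{c-1}+a_i^c)=1-s_i$. Lemmas \ref{lround} and \ref{lforget} are unchanged. So the formula for $\mu$ in \eqref{emain} still holds, with
\[
\mu(k,L,h)=\frac{\sum_j(h+j)\binom Lj{\sf h}_{h+j}(a)}{L\sum_j\binom Lj{\sf h}_{h+j}(a)},
\]
where ${\sf h}_r(a)$ is the sum of all monomials of degree $r$ in $a_1,\ldots,a_k$. In particular, the long-run output does not depend on the order of the workers around the loop.

\section{Fluctuations of the Travel Time. \label{sfluct}}

The fluctuations can be expressed through the mean travel times of larger warehouses. For integers $a,b\ge0$, not both zero, add $a$ copies of the triple $(k,L,h)$ to $b$ copies of $(k,L,h+1)$. Let $Z_{ab}$ and $\mu_{ab}$ be the values of $Z$ and $\mu$ at the resulting triple, whose walking time is $w_{ab}=\left(h+\frac b{a+b}\right)/L$. For small $A_0$ and $A_1$, put
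\[
\omega_{ab}=\frac{(a+b-1)!}{a!\,b!}\,A_0^aA_1^b\,Z_{ab},
\]
and consider the equations
\be
\label{eparam}
\gamma=\sum_{a,b}\omega_{ab},\qquad w\gamma=\sum_{a,b}\omega_{ab}\,w_{ab},\qquad \Lambda=\sum_{a,b}\omega_{ab}\,\mu_{ab}.
\ee
The coefficients grow at most exponentially in $a+b$, so the series converge near the origin. By the inverse function theorem, the first two equations determine analytic functions
\be
\label{eA}
A_0=\frac{(1-\theta)\gamma}{Z_{10}}+O(\gamma^2),\qquad A_1=\frac{\theta\gamma}{Z_{01}}+O(\gamma^2).
\ee
The third equation then defines $\Lambda(\gamma)$ for small $\gamma$. We number the bins so that $y_1=0$ initially.

\begin{theorem}\label{tfluct}
Let $2\le k<n$, $0<s<1$ and $w\ge0$, and fix any initial state. As the real number $\gamma$ tends to $0$,
\be
\label{ecgf}
\log\E\,e^{\gamma T(1,y)}=y\Lambda(\gamma)+o(1)\qquad\mbox{uniformly in }y\ge0.
\ee
In particular, $y^{-1}\log\E\,e^{\gamma T(1,y)}\to\Lambda(\gamma)$ for each sufficiently small $\gamma$. Moreover, $(T(1,y)-\mu y)/\sqrt y$ converges, in law and with all moments, to a centered normal variable with variance
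\be
\label{evar}
\sigma^2=(1-\theta)^2\frac{Z_{20}}{Z_{10}^2}(\mu_{20}-\mu_{10})
+\theta(1-\theta)\frac{Z_{11}}{Z_{10}Z_{01}}(2\mu_{11}-\mu_{10}-\mu_{01})
+\theta^2\frac{Z_{02}}{Z_{01}^2}(\mu_{02}-\mu_{01}).
\ee
\end{theorem}

We first rewrite \eqref{eparam} in terms of the roots of one equation, and then build a martingale from those roots. For small $\gamma\ne0$, let $C=A_0+A_1$ and $\beta=A_0/C$. By \eqref{eA}, $C$ is small and nonzero, and $\beta$ stays bounded as $\gamma\to0$. Hence
\be
\label{ebethe}
\frac{u^k(1-u)^{N+1}}{(1-qu)^L(1-\beta u)}=C
\ee
has exactly $k$ roots $u_1,\ldots,u_k$ in a small fixed disk about $0$. They are distinct and tend to $0$ with $\gamma$.

\begin{lemma}\label{lroots}
These roots satisfy
\[
\prod_j(1-u_j)=e^{-\gamma},\qquad \prod_j(1-\beta u_j)=e^{-(1-\theta)\gamma},\qquad \prod_j(1-qu_j)=e^{\Lambda-(w+1)\gamma}.
\]
\end{lemma}

\noindent{\bf Proof of lemma.} Let $\Phi_0=u^{-k}(1-qu)^L(1-u)^{-N}$ and $\Phi_1=\Phi_0/(1-u)$. Equation \eqref{ebethe} says that $\Phi:=A_0\Phi_0+A_1\Phi_1$ equals $1$. For small $\gamma$ we have $|\Phi|<1$ on the boundary of the disk. If $\phi$ is analytic on the closed disk and $\phi(0)=0$, the argument principle and an integration by parts give
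\be
\label{elag}
\sum_j\phi(u_j)=-\frac1{2\pi i}\oint\phi'\log(1-\Phi)\,du=\sum_{r\ge1}\frac1r\Res_{u=0}\phi'\,\Phi^r.
\ee
Write $\Psi=\Phi_0^a\Phi_1^b$. The substitution $u=z/(1+z)$ in the residues gives
\[
\Res_{u=0}\frac{\Psi}{1-u}=Z_{ab},\qquad \Res_{u=0}\frac{\Psi}{u}=\frac Lk\,\mu_{ab}Z_{ab}.
\]
Since $\Psi'$ has residue zero, it follows that
\[
\Res_{u=0}\frac{-q\Psi}{1-qu}=(\mu_{ab}-w_{ab}-1)Z_{ab}.
\]
Taking $\phi=-\log(1-u)$ and $\phi=\log(1-qu)$ in \eqref{elag}, and using \eqref{eparam}, we obtain the first and third identities. For $\phi=-\log(1-\beta u)$ we have $\phi'\Phi=A_0\Phi_0/(1-u)$. In this case \eqref{elag} equals
\[
\sum_{a,b}\frac a{a+b}\,\omega_{ab}=\sum_{a,b}(1+h-Lw_{ab})\,\omega_{ab}=(1-\theta)\gamma.\qquad\Box
\]

\vspace{.1in}
\noindent{\bf Proof of Theorem \ref{tfluct}.} If two solutions of \eqref{erec} with the same trials differ by at most a constant on one cut, they do so on all later cuts. We may therefore choose the initial loading freely. Start with $y_1=\cdots=y_k=0$ and $T(1,0)=\cdots=T(k,0)=0$, with the whole load on the $V$-edge of worker $k$.

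Put $S(i,y)=(w+1)y-T(i,y)$, so that the loads are the increments of $S$ along a cut. Let $S^-$ and $S^+$ be the corresponding functions for the total loads $N$ and $N+1$, with the same trials and the same kind of start. They take integer values. By Lemma \ref{lround}, their loadings always differ by one unit on one edge, and $S=(1-\theta)S^-+\theta S^+$. Define row vectors $R(i,y)\in{\mathbb C}^k$ by
\[
R(i,y)_j=u_j^{\,i}\,(1-qu_j)^{-y}\,(1-u_j)^{S^+(i,y)}\,(1-\beta u_j)^{S^-(i,y)-S^+(i,y)}.
\]
By \eqref{ebethe}, $R(i+k,y+L)=C\,R(i,y)$.

{\it The effect of one flip.} Flip worker $i$, and let $c^-$ and $c^+$ be the loads of the flipped pair for $S^-$ and $S^+$. By \eqref{eflip}, the conditional mean of $R(i,y_i+1)_j/R(i,y_i)_j$ is $(1-qu_j)^{-1}$ times
\[
s+q(1-u_j),\qquad 1,\qquad\mbox{or}\qquad s+q\,\frac{1-u_j}{1-\beta u_j},
\]
in the three cases listed below. Subtracting $R(i,y_i)$ gives
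\be
\label{edrift}
\E\left[R(i,y_i+1)\mid\mbox{past}\right]-R(i,y_i)=
\begin{cases}
0,&c^-\ge1,\\
q\,R(i+1,y_i+1),&c^-=c^+=0,\\
q\beta\,R(i+1,y_i+1),&c^-=0,\ c^+=1.
\end{cases}
\ee

{\it The order of the flips.} At each stage, flip a worker who has $g_i>0$ and whose time $T(i,y_i)$ is smallest among all the workers, breaking ties by a fixed rule. Such a worker exists, since $g_i=0$ implies $T(i+1,y_{i+1})\le T(i,y_i)$. The minimum starts at $0$ and never decreases.

Any vertex $(l,y)$ of the cut with $y<y_l$ either lies on the initial cut or attained the minimum at an earlier stage. Its time is thus at most the current minimum. But if $c^-=0$, then
\[
T(i+1,y_i+1)=T(i,y_i)+w+1-\theta c^+>T(i,y_i).
\]
So in the last two cases of \eqref{edrift} we must have $y_{i+1}=y_i+1$.

{\it The martingale.} After $r$ flips, let
\[
M_r=\det\left[R(i,y_i)_j\right]_{i,j=1}^k\Big/\det\left[u_j^{\,i}\right]_{i,j=1}^k.
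\]
A flip changes one row. We have just shown that the expected change is a multiple of the next row, where the row after row $k$ is $C$ times row $1$. Since $k\ge2$, $M_r$ is a martingale, and $\E M_r=M_0=1$.

Divide column $j$ of the numerator by $R(1,y_1)_j/u_j$. By Lemma \ref{lroots}, the product of these $k$ factors is $\exp(\gamma T(1,y_1)-\Lambda y_1)$. What remains of $M_r$ is
\[
\det\left[u_j^{\,i-1}f_i(u_j)\right]\Big/\det\left[u_j^{\,i-1}\right],
\]
where $f_i(u)$ is a product of powers of $1-qu$, $1-u$ and $1-\beta u$, with exponents bounded by $N+1$ in absolute value. This ratio is the determinant of the divided differences of the functions $u^{i-1}f_i(u)$. As $\gamma\to0$, these approach Taylor coefficients at $0$, which form a triangular matrix with unit diagonal. The ratio is thus $1+o(1)$, uniformly over all stages and outcomes. Therefore
\[
\E\exp\left(\gamma T(1,y_1)-\Lambda y_1\right)=1+o(1),\qquad\mbox{uniformly in }r.
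\]
Take $r=ky$. Since $y_1+\cdots+y_k=r$, we have $|y_1-y|\le L$. Replacing $y_1$ by $y$ changes the exponent by $O(\gamma)$, and this proves \eqref{ecgf}.

{\it The variance.} By \eqref{emain} and \eqref{eparam},
\[
\Lambda-\mu\gamma=\sum_{a,b}\omega_{ab}\left(\mu_{ab}-\frac{a\mu_{10}+b\mu_{01}}{a+b}\right).
\]
The terms with $a+b=1$ vanish. Inserting \eqref{eA} into the terms with $a+b=2$ gives $\Lambda=\mu\gamma+\sigma^2\gamma^2/2+O(\gamma^3)$. Now put $\gamma=x/\sqrt y$ in \eqref{ecgf}. The moment generating function of $(T(1,y)-\mu y)/\sqrt y$ tends to $e^{\sigma^2x^2/2}$ for every real $x$, which proves the last assertion. $\Box$

\vspace{.1in}
\noindent{\bf Example.} Take $k=2$, $n=3$ and $s=w=1/2$. Then $\mu=17/15$, and the three terms of \eqref{evar} are $1/27$, $16/225$ and $1/25$, so $\sigma^2=4/27$. In this small case the intervals between successive departures form the four-state chain $x\mapsto\max(w+\xi-x,0)$, with two departures per bin. A direct computation with that chain gives the same two numbers.

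\section{Conclusion}

With a fixed walking time per bin, the circular warehouse is exactly solvable for every crew size and every speed. Along a cut, the speed only sets the total of a conserved load. An integer total gives product weights, which accounts for the special speeds at which two-worker formulas had been found. A fractional total adds a single defect, and this makes the mean travel time piecewise linear in $w$. When $w(n-k)$ is an integer, \eqref{evar} also ties variability to zoning: the variance for one loop is an explicit multiple of the time per bin that would be lost by merging two such loops into one.

The method relies on the pick time taking only two values, so that an $H$-edge holds at most one unit of load, and on all bins being alike. For other bounded pick times we have only the worst-case bound of \S\ref{sblock}. Exact results for those laws, for bins of unequal popularity, and for the lock-step truncation suggested in \cite{Skufca} are not obtained here.

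\end{document}
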